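# Goal-oriented Decentralized Control: NP-Completeness with Two Agents and a Single Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-oriented decentralized Markov decision processes with independent transitions and observations, a single goal state and uniform action cost form the easiest class in the taxonomy of Goldman and Zilberstein (2004), where they are classified as P-complete. We prove that this class, with its finite horizon and free waiting at the goal, is NP-complete. This holds for two agents, a goal reward of one, and transition probabilities 0, 1/2 and 1. We then consider two robots that travel to one meeting site on a directed graph, where each move either succeeds or leaves the robot in place. For every fixed finite set of positive rational success probabilities, the problem is polynomial if the set has one element and NP-complete otherwise. Without free waiting, two goal states suffice for NP-completeness. Finally, with a single goal and a nonnegative goal reward, the value gained over never reaching the goal has a fully polynomial approximation scheme for any number of agents.

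## 1. Introduction

Decentralized Markov decision processes (Dec-MDPs) model teams whose members plan together but act on private information. Their finite-horizon decision problem is NEXP-complete (Bernstein, Givan, Immerman, & Zilberstein, 2002), which has motivated a search for tractable special cases.

Goldman and Zilberstein (2004) showed that independent transitions and observations lower the complexity to NP. Allen and Zilberstein (2009) found that small relaxations of independence restore the general complexity. In the other direction, Lemmas 5 and 6 of Goldman and Zilberstein state that certain goal-oriented processes are P-complete. Their algorithms, *Opt1Goal* and *OptNGoals*, decompose these processes into single-agent problems. The simplest case is two rovers that must return to a lander by a deadline.

We ask how far this decomposition can be taken, and find that it stops earlier than claimed. With a deadline, arriving cheaply and arriving reliably are different objectives. The right trade-off for one agent depends on the reliability of the other. Although the agents interact through just one product of two probabilities, this interaction can encode satisfiability. Both lemmas are therefore false unless P = NP.

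Earlier lower bounds rely on richer interactions. The team decision problems of Papadimitriou and Tsitsiklis (1982) couple the agents through an arbitrary cost table. Jonáš et al. (2026) prove that minimizing the expected first arrival time of two autonomous agents is NP-hard, but their objective has one product for every time step. Quadratic programs are NP-hard with a single nonconvex direction (Pardalos & Vavasis, 1991; Matsui, 1996), even over a simplex (Chen & Xia, 2026). Those reductions can couple variables through constraints or additional quadratic terms. Here neither is available between the agents, and each feasible set must arise from an MDP. For a single MDP, Etessami, Kwiatkowska, Vardi, and Yannakakis (2008) showed that the trade-off between two objectives can have superpolynomially many breakpoints, which by itself does not imply hardness.

Our first reduction borrows three ideas: the quadratic scoring rule (Brier, 1950), the description of a parabola by repeated midpoint refinement (as in Yarotsky, 2017), and the encoding of truth assignments by residues modulo primes (Stockmeyer & Meyer, 1973). Our second reduction shows that random delays can replace all other randomness.

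Section 2 presents the model and a two-step counterexample to *Opt1Goal*. Section 3 proves NP-completeness. Section 4 classifies the meeting problem by its success probabilities. Section 5 gives the approximation scheme, which limits how much the lower bounds can be strengthened.

## 2. The Goal-oriented Model

We use the class of Lemma 5 of Goldman and Zilberstein (2004), with the action cost normalized to one and a nonnegative goal reward.

**Definition 1 (Single-goal GO-Dec-MDP)** *Each agent $i$ controls its own finite MDP, with an initial state and a goal component $g_i$. The MDPs evolve independently, and each agent observes only its own state. Every action costs one, except NOP, which is free, is available only at $g_i$, and leaves the state unchanged. The team receives $J\ge0$ if every agent is at its goal component at time $T$.*

The decision problem asks whether some joint policy has value at least a given threshold. The horizon is written in unary, and other numbers are rationals written in binary. There are two agents, except in Section 5.

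The *outcome* of a local policy is the pair $(p,s)$, where $p$ is the probability of being at the goal component at time $T$, and $s$ is the expected number of NOP actions. The value of a joint policy is $U-2T$, where

$$U=Jp_1p_2+s_1+s_2. \tag{1}$$

A best response of agent 1 maximizes $\lambda p_1+s_1$ with $\lambda=Jp_2$. This is an ordinary finite-horizon MDP. Replacing each policy in turn by a best response shows that deterministic mappings from local states and times to actions suffice. We consider only such policies. They can be evaluated in polynomial time, so the problem is in NP. The same argument applies with several goal states.

If NOP were charged like other actions, each agent would simply maximize $p_i$. The free NOP, which is part of the original definition, creates the trade-off.

### 2.1 Meeting under Uncertainty

The running example of Goldman and Zilberstein places two robots with unreliable moves on a grid. We keep these dynamics and allow a directed graph.

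**Definition 2 (Meeting Problem)** *Let $R$ be a nonempty finite set of rationals in $(0,1]$. An instance of Meeting$(R)$ is a single-goal GO-Dec-MDP given by a directed graph, called the map, and a start vertex for each robot. Both goal components are the unique sink, called the lander. Each edge has a success probability in $R$. An action attempts an outgoing edge. The robot crosses it with that probability, and otherwise slips and stays in place.*

If $\tau$ is the arrival time, then $p=\Pr(\tau\le T)$ and $s=E[\max(T-\tau,0)]$.

For example, let $T=2$. Each robot can take a direct edge with success probability $1/2$, or a road of two certain edges. The outcomes are $(3/4,1/2)$ and $(1,0)$. When two, one or neither of the robots go directly, $U$ equals $9J/16+1$, $3J/4+1/2$ or $J$, respectively.

*Opt1Goal* maximizes $\lambda p+s$ for an arbitrary local goal reward $\lambda$. It chooses the direct edge if $\lambda<2$ and the certain road if $\lambda>2$. For $J=4$, both robots should take the certain road, so minimizing cost is wrong. For $J=9/4$, both should go directly, so $\lambda=J$ is wrong too. The next section shows that no efficient rule chooses the local rewards correctly unless P = NP.

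## 3. Goal-oriented Processes: Complexity Results

We first describe local MDPs as circuits.

**Definition 3 (Choice Circuit)** *A choice circuit is a rooted directed acyclic graph whose leaves are labeled by points $(x,a)$. Every other node is a choice gate or a coin gate, with two children that may coincide. A strategy selects a child of each choice gate. Its yield is the expected label reached from the root when coin gates select children uniformly.*

The *support function* of a circuit is $f(y)=\max(2yx+a)$, taken over its yields. It is computed by taking maxima at choice gates and averages at coin gates.

A circuit is *layered* if its leaves form the bottom layer, each other layer has gates of one type, and children lie in the layer immediately below. The sequence of types is its *pattern*. We temporarily also allow *shift gates*, which have one child and add a constant to $a$, and hence to $f$.

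For a finite set $S$ of integers, put

$$F_S(y)=\max_{x\in S}(2yx-x^2)=y^2-\operatorname{dist}(y,S)^2 .$$

**Lemma 1** *Let $S=\{x_0+qt:0\le t\le2^n\}$, with integers $x_0\ge0$ and $q,n\ge1$. Then $F_S$ is the support function of a circuit with $O(n)$ nodes, including shift gates. Its labels and shifts are integers of polynomial length, and every leaf has $x\ge0$.*

**Proof.** Let $d_k=q2^{n-k}$. Split $\{x_0+td_k:0\le t\le2^k\}$ into $E_k$ and $O_k$, according to whether $t$ is even or odd. The sets $E_0$ and $O_0$ are singletons, represented by leaves $(x,-x^2)$. We claim that

$$F_{E_{k+1}}=\max(F_{E_k},F_{O_k}),\qquad F_{O_{k+1}}=\tfrac12(F_{E_k}+F_{O_k})+d_{k+1}^2 .$$

The first identity holds because $E_{k+1}=E_k\cup O_k$. For the second, fix a real $y$ and a nearest point $z\in O_{k+1}$. The points $z\pm d_{k+1}$ are, in some order, a nearest point of $E_k$ and a nearest point of $O_k$. The average of $2yx-x^2$ over them is $2yz-z^2-d_{k+1}^2$, as required. Finally, $F_S=\max(F_{E_n},F_{O_n})$. □

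The next lemma lets one circuit name a truth assignment and the other test it.

**Lemma 2** *From a 3-CNF formula one can compute, in polynomial time, a power of two $\gamma\le1/2$ and two layered choice circuits with the same pattern and dyadic labels in $[0,1]^2$, with the following property. The maximum over their yields of*

$$\Phi=x_1x_2+a_1+a_2$$

*is $1$ if the formula is satisfiable, and at most $1-\gamma$ otherwise.*

**Proof.** Repeat clauses until their number $r$ is a power of two. Assign the $i$th prime $q_i$ to variable $i$, and take the least $n$ with $2^n\ge\prod_iq_i$. For a literal $\ell$ of variable $i$, let $S_\ell=\{x_0+q_it:0\le t\le2^n\}$, where $x_0=1$ if $\ell$ is positive and $x_0=0$ otherwise.

Circuit 1 draws a uniformly random clause, chooses a literal $\ell$ in it, and enters the circuit for $F_{S_\ell}$. Call its support function $f_1$. Circuit 2 has support function $F_Y$, where $Y=\{0,\ldots,2^n\}$. Exchanging maxima gives

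$$\begin{aligned}
\max(2x_1x_2+a_1+a_2)&=\max_{(x_1,a_1)}\big(a_1+F_Y(x_1)\big)=\max_{y\in Y}\big(f_1(y)-y^2\big)\\
&=-\min_{y\in Y}\frac1r\sum_{C}\min_{\ell\in C}\operatorname{dist}(y,S_\ell)^2,
\end{aligned}\tag{2}$$

where $C$ ranges over the clauses.

If the formula is satisfiable, the Chinese remainder theorem gives a $y\in Y$ whose residues encode a satisfying assignment, and (2) is zero. Conversely, suppose the sum vanishes at $y$. Making variable $i$ true exactly when $y\equiv1\pmod{q_i}$ satisfies every clause. All the distances are integers, so (2) is at most $-1/r$ for an unsatisfiable formula.

We now layer the circuits without changing their support functions, which preserves (2). Add a leaf $(0,0)$, and a leaf $(0,t)$ for every shift $t$. Process the gates of both circuits from the bottom up, creating one layer per gate. Each layer contains the new gate and a copy of every leaf and earlier gate.

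- For a choice or coin gate, use a layer of that type. Copy each other node by a gate with two identical children.
- For a shift by $t$, use a coin layer. Average the child with the copy of $(0,t)$, and copy each other node by averaging it with the copy of $(0,0)$.

Each shift halves all support functions. Doubling all leaf labels once per shift restores them in the top layer.

Finally, choose a power of two $B$ such that all labels satisfy $0\le x\le B$ and $|a|\le B^2$. Replace $(x,a)$ by $(x/B,(a+B^2)/(2B^2))$. Yields undergo the same affine map. The maximum of $\Phi$ is therefore one plus the value (2) divided by $2B^2$. Take $\gamma=1/(2rB^2)$. □

We will replace leaves by lotteries. A lottery over at most four alternatives, with probabilities that are multiples of $2^{-b}$, takes $b$ coin layers and $O(b)$ gates. Reveal a uniform $b$-bit number one bit at a time, remembering only how the prefix compares with each cumulative probability.

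**Theorem 1** *Deciding a single-goal GO-Dec-MDP is NP-complete. This holds with two agents, two actions besides NOP, $J=1$, and all transition probabilities in $\{0,1/2,1\}$.*

**Proof.** Use the circuits of Lemma 2 as the local MDPs. Replace each leaf $(x,a)$ by a lottery of common depth that reaches one of three states at time $T-2$:

- with probability $(1+a-x)/4$, a state one step from the goal;
- with probability $(1+3x-a)/4$, a state two steps from the goal;
- with probability $(1-x)/2$, an absorbing trap.

The goal is absorbing, so the agent uses NOP there. A strategy with yield $(x,a)$ has outcome $p=(1+x)/2$ and $s=(1+a-x)/4$. By (1), $U=(3+\Phi)/4$. Thus $U\ge1$ is attainable exactly when the formula is satisfiable. □

Lemma 6 of Goldman and Zilberstein assumes that there is no benefit in changing local goals. This property holds vacuously with one goal, so that class is NP-hard as well.

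Charging for NOP postpones the hardness by only one goal.

**Theorem 2** *Deciding whether two agents with independent, locally observed MDPs can meet at time $T$, at one of two given sites, with at least a given probability is NP-complete. Hence uniform-cost GO-Dec-MDPs with two goal states are NP-complete whether or not NOP is free.*

**Proof.** Let $\delta=\gamma/4$. Replace each leaf $(x,a)$ by a lottery ending at time $T$. It reaches the first site with probability $\delta x$, the second with probability $1/2+2\delta^2a$, and a trap otherwise. Both agents always pay $T$. They meet at a site with probability

$$\tfrac14+\delta^2\big(\Phi+4\delta^2a_1a_2\big).$$

Since $4\delta^2<\gamma$, this can reach $1/4+\delta^2$ exactly when the formula is satisfiable. □

## 4. The Complexity of Meeting under Uncertainty

In the preceding reductions, chance decides where an agent goes. On a map, chance only decides how long a move takes. Nevertheless, any two different success probabilities suffice for hardness.

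**Theorem 3** *For every fixed $R$, Meeting$(R)$ is in P if $|R|=1$ and is NP-complete otherwise. Hardness holds on acyclic maps of out-degree at most three, with $J$ part of the input.*

If $|R|=1$, every attempt succeeds with the same probability. A shortest path then maximizes $\Pr(\tau\le t)$ for every $t$. It maximizes both $p$ and $s$, and is optimal by (1).

For the rest of the section, fix two members of $R$ and write them as $\rho$ and $\theta\rho$, with $0<\theta<1$. Call the corresponding edges *fast* and *slow*. We build a map on which a punctual robot takes a long fast road, while a late robot takes a shortcut with slow edges. A slip then changes the robot's destination, and this lets us simulate coin gates.

### 4.1 Junctions and Exits

Take the circuits and $\gamma$ from Lemma 2. Choose $b$ of polynomial size so that all labels are multiples of $2^{-b}$ and $2^{-b}\le\theta\gamma/16$. Reserve $b+1$ additional coin layers at the bottom for lotteries. Counting these, set

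$$D=3+2\,(\text{number of choice layers})+8\,(\text{number of coin layers}).$$

Then $\gamma\ge2^{-D}$. By increasing $b$, we may assume that $D$ exceeds any required constant depending only on $\rho$ and $\theta$. Define

$$c=D^2,\quad L=D^5,\quad m_k=c(D+1-k),\quad u_k=k(L+1),\quad T=u_D .$$

Write $A\lesssim B$ if $A\le2^{O(D\log D)}B$, with constants depending only on $\rho$ and $\theta$. Write $A\approx B$ if both $A\lesssim B$ and $B\lesssim A$. The factors $\theta^c$ and $\theta^{c/2}$ are $2^{-\Theta(D^2)}$, so they outweigh anything hidden by this notation.

A *junction* $G_k(\mathcal X,Y)$ has level $k$, where $1\le k\le D$. Here $Y$ and the one or two members of $\mathcal X$ have level $k-1$. It consists of:

- an *entry* vertex, with one slow edge to a *fork* vertex;
- for each $X\in\mathcal X$, a *detour* of $L$ fast edges from the fork to the entry of $X$;
- a *shortcut* of $L-1$ edges from the fork to the entry of $Y$, of which $m_k$ are slow and the rest fast.

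Let $Z_0$ be the lander, regarded as an entry of level 0. Let $Z_k=G_k(\{Z_{k-1}\},Z_{k-1})$.

An *exit* $E(n,e)$ has level 2, where $e\in\{1,2\}$ and $m_1+m_2\le n\le L$. It too has an entry and a slow edge to a fork. Both of its roads lead to the lander. The detour has $u_2-1$ fast edges. The shortcut has $u_2-1-e$ edges, of which $n$ are slow. The exit $E_0$ has no shortcut. Exits are used only in the junctions

$$\Lambda(n,e)=G_3(\{E(n,e)\},Z_2),\qquad \Lambda_0=G_3(\{E_0\},Z_2).$$

In particular, no shortcut leads to an exit.

Each robot starts at an entry of level $D$. With $u$ steps left, its *lateness* is $u_k-u$ at an entry of level $k$, and $u_k-1-u$ at the corresponding fork. It is *on time* if its lateness is zero.

The *weight* of a path is the number of its slow edges that lie on shortcuts. A path from an entry of level $k$ to the lander has $u_k-j$ edges for some $0\le j\le k$. We say that it *saves* $j$ steps. Define

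$$M_k(j)=m_k+m_{k-1}+\cdots+m_{k-j+1},$$

with $M_k(0)=0$ and $M_k(j)=\infty$ for $j>k$.

A path from level $k$ that saves at least $j$ steps has weight at least $M_k(j)$. Indeed, it uses at most one shortcut per level, shortcuts at higher levels are lighter, and an exit's shortcut can be charged to levels 1 and 2. From a junction, the bound is attained for $j\le k$ by taking $j$ shortcuts and then detours.

**Lemma 3** *Suppose that $u\le T$ and every path from $v$ to the lander has at least $u-D$ edges. Let $w$ be the least weight of such a path with at most $u$ edges. The maximum probability of reaching the lander from $v$ within $u$ steps is $\approx\rho^u\theta^w$. It is zero if there is no such path.*

**Proof.** Following a lightest path without slipping has probability at least $\rho^u\theta^{w+D}$. Conversely, a successful trajectory is determined by one of at most $3^D$ paths and by the times of at most $D$ slips. There are at most $3^D(T+1)^D$ such trajectories. Under any policy, each has probability at most $\rho^{u-D}\theta^w$. □

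The hypothesis holds at every reachable pair $(v,u)$, because every path from the start to the lander has at least $T-D$ edges.

**Definition 4 (Regular Policy)** *A policy is regular if, at every fork, it attempts a detour when on time and attempts the shortcut, if there is one, when late.*

A robot following a regular policy is never early at a fork.

**Lemma 4** *If $\lambda\ge\theta^{c/2}$, every policy maximizing $\lambda p+s$ has the outcome of a regular policy.*

**Proof.** Let $W(v,u)$ be the optimal value of $\lambda p+s$ from $v$ with $u$ steps left. It is nondecreasing in $u$. It lies between $\lambda$ and $\lambda+T$ times the probability in Lemma 3.

If attempting $v\to v'$ is optimal, then $W(v,u)$ is a weighted average of $W(v',u-1)$ and $W(v,u-1)$, with positive weight on the former. Hence

$$W(v',u-1)\ge W(v,u). \tag{3}$$

Consider a reachable fork $v$ with lateness $j\ge0$ and $W(v,u)>0$. Let $v\to v'$ be an edge forbidden by regularity. We compare the least weights at $(v,u)$ and $(v',u-1)$.

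- If $j=0$, the first is zero. The edge begins a shortcut, so the second is at least $c-1$.
- If $j\ge1$ at a junction of level $k$, the first is $M_k(j)$. The edge begins a detour, so the second is at least $M_{k-1}(j)\ge M_k(j)+c$.
- If $j\ge1$ at an exit, the detour cannot reach the lander in time.

In every case, Lemma 3 gives

$$\frac{W(v',u-1)}{W(v,u)}\lesssim(1+T/\lambda)\,\theta^c\lesssim\theta^{c/2}.$$

For large $D$, this contradicts (3). By induction on time, an optimal policy acts regularly at every fork that it reaches with $W>0$. Its actions at other forks do not affect its outcome. □

### 4.2 Simulating a Circuit

Fix a regular policy. Let $\omega(X,j)\in\mathbb R^2$ be its outcome from the entry of $X$ with lateness $j$. For a junction $X$ of level $k$, put

$$\Delta(X)=\omega(X,0)-\omega(Z_k,0).$$

The outcomes from $Z_k$ are the same for all regular policies.

Call $X$ *clean* if its shortcut leads to $Z_{k-1}$. A late robot takes that shortcut, so a clean junction has $\omega(X,j)=\omega(Z_k,j)$ for all $j\ge1$. The junctions $Z_k$, $\Lambda(n,e)$ and $\Lambda_0$ are clean.

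When $Y$ and the members of $\mathcal X$ are clean and have level $k$, define the clean junction

$$H(\mathcal X,Y)=G_{k+2}\big(\{G_{k+1}(\mathcal X,Y)\},Z_{k+1}\big).$$

Let $\mu=\theta^2\rho^{2L+2}$ and $\nu=\big(L(1-\rho)+1-\theta\rho\big)/\rho$. Note that $1-\theta\le\nu\le(L+1)/\rho$.

**Lemma 5** *If the policy chooses $X\in\mathcal X$ when on time at the inner fork, then*

$$\Delta(H(\mathcal X,Y))=\mu\big(\Delta(X)+\nu\theta^{m_{k+1}}\Delta(Y)\big).$$

**Proof.** Compare the robot with one that starts at $Z_{k+2}$ and suffers the same slips. Since $X$ and $Y$ are clean, their outcomes differ only through on-time arrivals at $X$ or $Y$ from the inner junction.

Reaching $X$ on time by the inner detour requires no slips, and has probability $\mu$. Reaching $Y$ on time by the inner shortcut requires exactly one slip, in one of these places:

- one of the last $L-1$ edges of the outer detour;
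- the slow edge leaving the inner entry;
- the first edge of the inner detour.

An earlier slip sends the robot down the outer shortcut. The listed slip probabilities sum to $\nu\rho$. The successful crossings contribute $\theta^{2+m_{k+1}}\rho^{2L+1}$. The product is $\mu\nu\theta^{m_{k+1}}$. □

We now implement gates whose children are clean junctions $X$ and $Y$ of level $k$.

A choice gate is $H(\{X,Y\},Z_k)$. It uses two levels, and its $\Delta$ is $\mu$ times that of the chosen child.

For a coin gate, the two coefficients in Lemma 5 must be balanced. Write $P(X)=H(\{X\},Z)$ and $Q(X)=H(\{Z\},X)$, where $Z$ is the junction $Z_j$ at the level of the argument. The coin gate is

$$H\big(\{Q(Q(P(X)))\},\;P(P(Q(Y)))\big).$$

It uses eight levels. By Lemma 5, the coefficients of $\Delta(X)$ and $\Delta(Y)$ are

$$\mu^4\nu^2\theta^{m_{k+3}+m_{k+5}}\qquad\text{and}\qquad\mu^4\nu^2\theta^{m_{k+1}+m_{k+7}}.$$

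They are equal because the $m_k$ form an arithmetic progression. The gate therefore computes the average, multiplied by $2\mu^4\nu^2\theta^{2m_{k+4}}$.

Apply these replacements to a circuit with the extended pattern whose leaves are junctions $\Lambda$. Regular policies correspond to strategies, and

$$\Delta(\text{root})=\kappa\,E[\Delta(\Lambda)], \tag{4}$$

where the expectation is over the leaf reached in the circuit. The constant $\kappa>0$ depends only on the pattern. Multiplying the factors of the layers gives $\kappa\approx\rho^{T-u_3}\theta^M$ for an integer $0\le M\le D^4$.

### 4.3 Completing the Reduction

**Proof of Theorem 3.** It remains to encode the leaf labels, choose $J$, and exclude irregular policies.

*Outcomes of the leaves.* The junctions $\Lambda(n,e)$ and $\Lambda_0$ differ only through trajectories that use the exit's shortcut. Their first slip must occur in one of the places listed in Lemma 5. With $\zeta=\nu\theta^2\rho^{u_3}$, the same count gives

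$$\Delta(\Lambda(n,1))-\Delta(\Lambda_0)=(\zeta\theta^n,0),\qquad \Delta(\Lambda(n,2))-\Delta(\Lambda_0)=(p^{(n)},s^{(n)}),$$

where $s^{(n)}=\zeta\theta^n/\rho$ and $0\le p^{(n)}\le(T+1)s^{(n)}$. For $e=2$, the one-slip trajectories arrive at time $T-1$ and account for $s^{(n)}$. The other successful trajectories arise by inserting a second slip in one of at most $T$ places, and arrive at time $T$.

Set $n=m_1+m_2$, and let $h=O(\log D)$ be the least integer with $(T+2)\theta^h\le\rho$. Put $\Lambda^+=\Lambda(n,1)$ and $\Lambda^-=\Lambda(n+h,2)$. Define $d$ and $\lambda_0$ by

$$\Delta(\Lambda^+)-\Delta(\Lambda^-)=(d,-\lambda_0d).$$

The choice of $h$ gives

$$\frac{\zeta\theta^{n+1}}{T+2}<s^{(n+h)}=\lambda_0d\le d\le\zeta\theta^n .$$

Hence $d\approx\zeta\theta^n$ and $\lambda_0\approx1$.

*Encoding the labels.* Replace each leaf $(x,a)$ by a lottery over

$$\Lambda^+,\quad\Lambda^-,\quad\Lambda(n',1),\quad\Lambda_0$$

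with probabilities $x/2$, $(1-x)/2$, $\hat a/2$ and $(1-\hat a)/2$. We choose $n'$ and $\hat a$ below. By (4), a regular policy has outcome

$$p=\alpha+\eta x+\eta'\hat a,\qquad s=\beta-\lambda_0\eta x, \tag{5}$$

where $x$ and $\hat a$ now denote expectations under the corresponding strategy, and

$$\eta=\kappa d/2,\qquad \eta'=\kappa\zeta\theta^{n'}/2,\qquad(\alpha,\beta)=\omega(Z_D,0)+\tfrac\kappa2\big(\Delta(\Lambda^-)+\Delta(\Lambda_0)\big).$$

These constants are common to both robots, and only $\eta'$ depends on $n'$.

The number $\alpha$ is the success probability of a regular policy when all leaves have $x=\hat a=0$. The slip-free trajectory and Lemma 3 give $\alpha\approx\rho^T$. Consequently,

$$\eta/\alpha\approx\theta^{M+n},\qquad \eta'/\eta\approx\theta^{n'-n}.$$

Let $n'$ be the largest integer for which $\eta'\ge\eta^2/\alpha$. Then $n'=M+2n\pm O(D\log D)$, so $n\le n'\le L$, as an exit requires. Put $\psi=\eta^2/(\alpha\eta')\in(\theta,1]$. At each leaf, let $\hat a$ be $\psi a$ rounded down to a multiple of $2^{-b}$. The ratio $\chi=\eta'/\eta$ satisfies $\chi\lesssim\theta^c$, so $\chi\le\gamma/24$ for large $D$.

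*The value of regular policies.* Start each robot at the root of its circuit, and set $J=\lambda_0/\alpha$. Substituting (5) into (1), the terms $\lambda_0\eta x_i$ cancel, leaving

$$U=\lambda_0\alpha+2\beta+\frac{\lambda_0\eta^2}{\alpha}\,\Phi',\qquad \Phi'=\frac{\hat a_1+\hat a_2}{\psi}+(x_1+\chi\hat a_1)(x_2+\chi\hat a_2).$$

For every pair of strategies,

$$|\Phi'-\Phi|\le2^{1-b}/\theta+3\chi\le\gamma/4 .$$

By Lemma 2, regular policies can attain

$$U\ge\lambda_0\alpha+2\beta+\frac{\lambda_0\eta^2}{\alpha}\Big(1-\frac\gamma2\Big) \tag{6}$$

exactly when the formula is satisfiable.

*Other policies.* Regular policies have $p_i\ge\alpha$, so an optimal joint policy has $U\ge\lambda_0\alpha\approx\rho^T$. Arriving before time $T$ requires saving a step, which requires weight at least $c$. By Lemma 3, every policy therefore satisfies

$$p_i\lesssim\rho^T,\qquad s_i\le T\Pr(\tau_i\le T-1)\lesssim\rho^T\theta^c .$$

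At an optimum, it follows that $Jp_1p_2\ge\lambda_0\alpha/2$. Thus $Jp_1$ and $Jp_2$ are both at least $2^{-O(D\log D)}\ge\theta^{c/2}$. Each optimal local policy is a best response, so by Lemma 4 it has a regular outcome. Hence (6) decides satisfiability over all joint policies.

The map has polynomially many junctions, each with $O(L)$ vertices. All the constants above are rationals of polynomial length, computable from the displayed formulas and by dynamic programming over at most $T$ steps. The reduction therefore takes polynomial time. □

## 5. An Approximation Algorithm for a Single Goal

The decomposition into single-agent MDPs remains useful for approximation, provided that many local goal rewards are tried. With $n$ agents, let

$$U=J\prod_ip_i+\sum_is_i .$$

This is the value gained over the baseline $-nT$, at which no agent reaches its goal. Let $U^*$ be its maximum.

Related approximation methods exist for quadratic programs with few nonconvex directions (Vavasis, 1992) and for two-agent problems with few interactions (Petrik & Zilberstein, 2009). The following argument uses standard discretization and knapsack rounding.

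**Theorem 4** *Given a single-goal GO-Dec-MDP with any number of agents and a rational $\varepsilon\in(0,1)$, a joint policy with $U\ge(1-\varepsilon)U^*$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

**Proof.** Let $\delta=\varepsilon/(2n)$, and let $\pi$ be the least positive transition probability. For deterministic policies, each multiplier $J\prod_{j\ne i}p_j$ is zero or lies in $[J\pi^{nT},J]$. Form a grid consisting of zero and the numbers $J(1-\delta)^t$, for $t=0,1,\ldots$, stopping once they are at most $J\pi^{nT}$. For each agent, list one policy maximizing $\lambda'p+s$ for every grid value $\lambda'$. These lists have polynomial size.

Start with an optimal joint policy, and replace its components one at a time. If the current multiplier of an agent is $\lambda$, use its listed policy for a grid value $\lambda'\in[(1-\delta)\lambda,\lambda]$. Its new outcome $(p',s')$ satisfies

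$$\lambda p'+s'\ge\lambda'p'+s'\ge\lambda'p+s\ge(1-\delta)(\lambda p+s).$$

Thus some combination of listed policies has $U\ge(1-n\delta)U^*$.

Let $\bar s\le U^*$ be the largest value of $s$ in the lists. If $\bar s=0$, select the largest $p$ in each list. Otherwise, round every $s$ down to a multiple of $\delta\bar s$. For each prefix of the agents and each total of rounded values, dynamic programming finds the largest product of the probabilities. There are $O(n/\delta)$ totals. Selecting the best final entry loses at most $n\delta\bar s\le n\delta U^*$. The total loss is at most $\varepsilon U^*$. □

The instances of Theorem 1 have $U^*=1$ or $U^*\le1-\gamma/4$. The running time in Theorem 4 therefore cannot be made polynomial in the input size and $\log(1/\varepsilon)$ unless P = NP.

## 6. Discussion

Table 1 collects the results.

| Process Class | Complexity | Reference |
|---|---|---|
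| One goal, NOP charged | P | Section 2 |
| One goal, free NOP | NP-complete | Theorem 1 |
| Two goals, NOP charged or free | NP-complete | Theorem 2 |
| Meeting, one success probability | P | Theorem 3 |
| Meeting, two or more success probabilities | NP-complete | Theorem 3 |
| One goal, $n$ agents, $U$ within a factor $1-\varepsilon$ | Polynomial in the input and $1/\varepsilon$ | Theorem 4 |

Table 1: Goal-oriented processes with independent transitions and observations, uniform cost, nonnegative goal rewards and a unary horizon. There are two agents except in the last row.

In a single-goal process, one number tells an agent everything it needs to know about its teammate: the probability that the teammate arrives on time. Choosing the two probabilities optimally is nevertheless NP-hard. This is a limit on exact or very precise planning. The relative gaps in our reductions are exponentially small, and Theorem 4 shows that an inverse-polynomial relative gap in $U$ is impossible unless P = NP.

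The maps in Theorem 3 have one-way edges and need not be planar. We leave open whether the meeting problem remains NP-complete on a two-dimensional grid with two kinds of terrain.
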